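# Exploration Can Multiply Communication Events in Event-Based Distributed Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We count the messages sent by the event-based distributed Q-learning system (*EBd-Q*) of Jarne Ornia and Mazo, in which actors transmit a sample only when its temporal difference error is large. We consider deterministic Markov Decision Processes (MDPs), a constant learning rate, no replay, and actors that are greedy except for a fixed exploration probability. Let $\epsilon$ be the trigger threshold, $\gamma$ the discount, $\xi<1$ the largest exploration probability, and $\kappa=\log(1-\xi)/\log\gamma$. For every $\eta>0$ and all small $\epsilon$, we construct an MDP with $\operatorname{polylog}(1/\epsilon)$ states and actions on which a single wrong initial entry causes $\epsilon^{-\kappa+\eta}$ transmissions with constant probability. This holds for any fixed number of actors and any fixed tuning of the adaptive part of the trigger. We also show that the exponent is exact for one actor with a static threshold, on MDPs without self-loops, when $\xi\ge1-\gamma$.

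## 1 Introduction

Distributed Q-learning lets several actors explore an environment while a central learner maintains the value function [11, 14]. Transmitting every experience is expensive. Jarne Ornia and Mazo [8] adapted event-triggered control to this architecture: an actor transmits only if its temporal difference (TD) error reaches both a threshold $\epsilon$ and a fraction of its recent average error. For deterministic MDPs, their Theorem 1 and its proof conclude that communication stops and that the final error is at most $\epsilon/(1-\gamma)$. The number of messages is studied there only experimentally.

Later work includes event-based exchange of whole Q-tables [6] and the lower bound of Salgia and Chi [12]. The latter shows that intermittent-communication algorithms with a generative model need $\tilde\Omega(1/(1-\gamma))$ rounds to benefit from collaboration. These results concern other protocols, and do not count TD-triggered transmissions along an actor's trajectory.

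The closest results come from asynchronous dynamic programming. From a monotone initialisation, the number of updates with residual at least $\epsilon$ is $O(1/\epsilon)$ per coordinate [2]. Update thresholds also give polynomial message complexity for distributed Bellman–Ford [1]. From arbitrary initial values, an adversarial scheduler can force exponentially many steps in self-stabilising breadth-first search [4]. Under suitable random delays, on the other hand, asynchronous algorithms send only polynomially many messages per unit time on average [13]. In Q-learning the order of updates is random and depends on the values being learned, so none of these results determines its cost.

### 1.1 Main Contribution

We show that the worst-case cost of EBd-Q depends on the exponent

$$\kappa=\frac{\log(1-\xi)}{\log\gamma},\tag{1}$$

where $\xi$ is the largest exploration probability. For small $\xi$ and $\gamma$ near one, $\kappa\approx\xi/(1-\gamma)$.

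Theorem 1 gives deterministic MDPs of polylogarithmic size on which EBd-Q, with a constant learning rate and no replay, sends $\epsilon^{-\kappa+\eta}$ messages. No scheduler is involved, since the actors' own random exploration produces the bad order of updates. The initial table is optimistic and almost entirely correct.

Theorem 2 gives the matching exponent when $\xi\ge 1-\gamma$, for one actor with a static threshold on MDPs without self-loops. Once $\xi>1-\gamma$, therefore, the guarantee of [8] cannot be supplemented by the $O(1/\epsilon)$ message bound that holds for monotone initialisations, even allowing any polynomial factor in the size of the MDP.

## 2 Preliminaries

Logarithms are natural, $x_+=\max\{x,0\}$, and inequalities between tables are entrywise.

### 2.1 MDPs and Q-Learning

**Definition 1.** A *deterministic MDP* consists of finite sets $\mathcal S,\mathcal A$ with $|\mathcal A|\ge2$, a successor map $f:\mathcal S\times\mathcal A\to\mathcal S$ and rewards $r:\mathcal S\times\mathcal A\to[-1,1]$. It is *loop-free* if $f(s,a)\ne s$ for all $s,a$. Longer cycles are allowed.

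Fix $\gamma\in(0,1)$, and put $H=1/(1-\gamma)$ and $n=|\mathcal S||\mathcal A|$. For a table $Q$ and a pair $e=(s,a)$, let

$$V^Q(s)=\max_aQ(s,a),\qquad (TQ)(e)=r(e)+\gamma V^Q(f(e)).$$

We call $(TQ)(e)$ the *target* of $e$. The optimal table $Q^*$ is the fixed point of $T$. The TD error at time $t$ is $\Delta_t=TQ_t-Q_t$.

### 2.2 Event-Based Distributed Q-Learning

**Definition 2.** An *EBd-Q system* has parameters $\alpha\in(0,1]$, $\beta\in(0,1)$, $\rho\in[0,1]$, $\epsilon\in(0,1/e]$ and an initial table with $\|Q_0\|_\infty\le H$. Its $N$ actors start at a common state with $L_i(0)=0$. At time $t$, actor $i$ takes a pair $e_i$ and transmits it if and only if

$$|\Delta_t(e_i)|\ge\max\{\rho L_i(t),\epsilon\}.\tag{2}$$

It then sets $L_i(t+1)=(1-\beta)L_i(t)+\beta|\Delta_t(e_i)|$. A pair $e$ *fires* if some actor transmits it, and then

$$Q_{t+1}(e)=Q_t(e)+\alpha\Delta_t(e).$$

All other entries are unchanged.

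This is the system of [8] with a constant learning rate. Simultaneous samples of one pair are averaged, and in a deterministic MDP they coincide. Note that $\|Q_t\|_\infty\le H$ for all $t$.

**Assumption 1.** Actor $i$ *explores* with probability $\xi_i\in(0,1)$, drawing a uniform action. Otherwise it draws a uniform maximiser of $Q_t(s,\cdot)$. All draws use independent randomness.

These are the $\varepsilon$-greedy policies used in the experiments of [8]. We set $\xi=\max_i\xi_i$ and define $\kappa$ by (1).

## 3 Problem Definition

Let $\mathcal E$ be the total number of transmissions, or *events*, over all time. Lowering $\epsilon$ improves the accuracy guarantee linearly, and we ask what this costs.

**Problem 1.** Fix $N,\alpha,\beta,\rho,\gamma$ and the $\xi_i$. Call an exponent $b$ *achievable* if there is a constant $C$ such that

$$\mathbb E[\mathcal E]\le C\,n^C\epsilon^{-b}$$

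for all loop-free deterministic MDPs, initial tables and thresholds. Which exponents are achievable?

## 4 Counting Communication Events

We begin with two bounds that do not use Assumption 1. Part (b) is the standard monotonicity argument, as in [2].

**Proposition 1.** *Let $\nu=\log|\mathcal A|/\log(1/\gamma)$. On every deterministic MDP and along all trajectories:*

*(a) $\mathcal E\le5Nn\,\big(4H/(\alpha\epsilon)\big)^{1+\nu}$.*

*(b) If $Q_0\ge TQ_0$ or $Q_0\le TQ_0$, then $\mathcal E\le2NnH/(\alpha\epsilon)$.*

*Proof.* See Appendix A.1. ∎

### 4.1 Lower Bound

**Theorem 1.** *Fix $N,\alpha,\beta,\rho,\gamma,\xi_1,\dots,\xi_N$ as in Definition 2 and Assumption 1, and let $\eta>0$. There is a constant $C$ such that, for all sufficiently small $\epsilon$, some strongly connected, loop-free deterministic MDP with $n\le(\log(1/\epsilon))^C$ has the following properties.*

*(a) For a table $Q_0$ obtained by adding $1$ to at most $C$ entries of $Q^*$,*
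$$\Pr[\mathcal E\ge\epsilon^{-\kappa+\eta}]\ge2/3.$$

*(b) For a table $Q_0$ obtained by adding $1$ to a single entry of $Q^*$, this probability is at least $1/C$.*

*In both cases $\|Q_0\|_\infty\le1$.*

*Proof.* See Appendix A.2. ∎

The mechanism is as follows. Put an overestimate at the end of a path of length $d$ that the actor leaves whenever it explores. The overestimate spreads to the start of the path, reduced by a factor of about $\gamma^d$. It can be corrected only when the actor completes the path, which takes about $(1-\xi)^{-d}$ attempts.

Meanwhile, each attempt enters the path through a different pair and copies the error into that pair. The copies are later discovered one at a time, and each starts the same process on another path. Thus one error produces about $(1-\xi)^{-d}$ errors, each about $\gamma^d$ times as large. Repeating until the errors have size $\epsilon$ gives the exponent (1).

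### 4.2 Upper Bound

A greedy actor that reads an overestimate takes the responsible action at its next step with probability at least $1-\xi$. This limits how often an error can be copied.

**Theorem 2.** *Let $N=1$ and $\rho=0$, and suppose Assumption 1 holds. On every loop-free deterministic MDP,*

$$\mathbb E[\mathcal E]\le C\,n^2|\mathcal A|^{h}\,\epsilon^{-\max\{1,\kappa\}}\log(1/\epsilon),\qquad h=\frac{\log(8H/\alpha)}{\log(1/\gamma)},$$

*where $C$ depends only on $\alpha,\gamma,\xi$.*

*Proof.* See Appendix A.3. ∎

**Corollary 1.** *Under Assumption 1, no exponent below $\kappa$ is achievable. If $N=1$, $\rho=0$ and $\xi\ge1-\gamma$, the infimum of the achievable exponents equals $\kappa$.*

*Proof.* For $b<\kappa$, apply Theorem 1 with $\eta<\kappa-b$. If $\xi\ge1-\gamma$ then $\kappa\ge1$, and Theorem 2 makes every $b>\kappa$ achievable. ∎

**Remark 1.** The discount $\gamma=0.97$ and the exploration rates used in [8] give these exponents.

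| $\xi$ | 0.01 | 0.2 | 0.4 | 0.6 | 0.8 | 0.99 |
|---|---|---|---|---|---|---|
| $\kappa$ | 0.33 | 7.3 | 16.8 | 30.1 | 52.8 | 151.2 |

They describe the worst case as $\epsilon\to0$, and the constants in Theorem 1 are large. They do not predict the experiments of [8], which use a fixed grid and a replay buffer.

## 5 Discussion

We have shown that a TD trigger can send far more messages than there are transitions in the MDP. No fixed choice of $\alpha,\beta,\rho$ brings the exponent below $\kappa$, and one actor with a high exploration rate suffices to make it large.

The initialisation matters greatly. The condition $Q_0\ge TQ_0$, satisfied for instance by $Q_0\equiv H$, gives exponent at most one. The weaker condition $Q_0\ge Q^*$ allows exponent $\kappa$. The lower bound concerns EBd-Q rather than all protocols: if the learner stores a deterministic model, each actor needs to send each transition only once.

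Some questions remain. For $\xi<1-\gamma$, our bounds leave the interval $[\kappa,1]$. We have not proved a matching upper bound for several actors, for $\rho>0$, or with self-loops. Finally, our examples use polylogarithmically many actions, and we have not determined the exponent for a fixed action set.

## References

[1] B. Awerbuch, A. Bar-Noy and M. Gopal. Approximate distributed Bellman–Ford algorithms. *IEEE Transactions on Communications*, 1994.

[2] B. Bonet and H. Geffner. Faster heuristic search algorithms for planning with uncertainty and full feedback. *IJCAI*, 2003.

[3] J. L. Doob. *Stochastic Processes*. Wiley, 1953.

[4] S. Devismes and C. Johnen. Silent self-stabilizing BFS tree algorithms revised. arXiv:1509.03815, 2015.

[5] K. Dong, Y. Wang, X. Chen and L. Wang. Q-learning with UCB exploration is sample efficient for infinite-horizon MDP. arXiv:1901.09311, 2019.

[6] G. D. Er and M. Muehlebach. Event-based federated Q-learning. *ICML Workshops*, 2024.

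[7] C. Jin, Z. Allen-Zhu, S. Bubeck and M. I. Jordan. Is Q-learning provably efficient? *NeurIPS*, 2018.

[8] D. Jarne Ornia and M. Mazo Jr. Event-based communication in distributed Q-learning. arXiv:2109.01417, 2021.

[9] S. Koenig and R. G. Simmons. Complexity analysis of real-time reinforcement learning. *AAAI*, 1993.

[10] D. Lee, J. Hu and N. He. A discrete-time switching system analysis of Q-learning. arXiv:2102.08583, 2021.

[11] A. Nair et al. Massively parallel methods for deep reinforcement learning. arXiv:1507.04296, 2015.

[12] S. Salgia and Y. Chi. The sample-communication complexity trade-off in federated Q-learning. arXiv:2408.16981, 2024.

[13] J. N. Tsitsiklis and G. D. Stamoulis. On the average communication complexity of asynchronous distributed algorithms. *Journal of the ACM*, 1995.

[14] C. Watkins and P. Dayan. Q-learning. *Machine Learning*, 1992.

## A Technical Proofs

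### A.1 Proof of Proposition 1

We count upcrossings, in the sense of [3].

**Lemma 1.** *Suppose that, during a time interval, every entry of $Q_t$ stays in an interval of length $D\ge\epsilon$. Then at most $5n(2D/(\alpha\epsilon))^{1+\nu}$ firings occur during it.*

*Proof.* It suffices to treat finite time intervals. An upcrossing of $[y,y+\delta]$ is a passage from a value at most $y$ to a value at least $y+\delta$. Let $U(\delta)$ be the largest number of upcrossings, over all entries and all $y$. Then $U(\delta)=0$ for $\delta>D$.

An entry moves toward its target and never passes it. Hence its target is at most $y$ when it completes a downcrossing, and at least $y+\delta$ when it completes an upcrossing. If $Q_t(e)$ makes $u$ upcrossings, then $V^{Q_t}(f(e))$ makes at least $u-1$ upcrossings of an interval of length $\delta/\gamma$. During each of these, one of the $|\mathcal A|$ entries at $f(e)$ upcrosses that interval. Therefore

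$$U(\delta)\le1+|\mathcal A|\,U(\delta/\gamma).$$

Iterating gives $U(\delta)\le2(D/\delta)^\nu$ for $\delta\le D$.

Take $\delta=\alpha\epsilon/2$. Each firing moves an entry by at least $2\delta$, so it crosses a whole interval $[i\delta,(i+1)\delta]$ with $i\in\mathbb Z$. Each entry can cross at most $D/\delta$ such intervals, each at most $2U(\delta)+1\le5(D/\delta)^\nu$ times. ∎

A firing accounts for at most $N$ events, so (a) follows with $D=2H$.

For (b), if $Q_t\ge TQ_t$ then $Q_t\ge Q_{t+1}\ge TQ_t\ge TQ_{t+1}$. Every entry therefore decreases within $[-H,H]$, by at least $\alpha\epsilon$ per firing. The other case is symmetric. ∎

### A.2 Proof of Theorem 1

#### The MDP

We first fix a large integer $d$ and then let $\epsilon\to0$. Constants in $O(\cdot)$ may depend on $d$ and the fixed parameters. Set

$$\chi=\xi/2,\qquad P=\lfloor(1-\xi)^{-d}\rfloor,\qquad m=\lfloor\chi P/2\rfloor,\qquad\lambda=\alpha^2\gamma^{d+2}/4,$$

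$$\mu=\lceil\alpha^{-1}\log(1/\epsilon)\rceil+1,\qquad R=\lceil\beta^{-1}\log(1/\epsilon)\rceil+2,$$

$$\Lambda=(\mu+1)^{d+4},\qquad B=\Lambda^5,\qquad k=B^6.$$

Let $J$ be the largest integer with $\lambda^J\ge2Hd^2\epsilon$. Put $a_j=\lambda^{j-1}$ and $v_j=\alpha\gamma a_j/2$. For $1\le j\le J$,

$$\gamma^{d+1}v_j/2\ \ge\ \alpha\gamma^{d+1}v_j/2=a_{j+1}\ \ge\ 2Hd^2\epsilon.\tag{3}$$

The actions are $1,\dots,k$. There is a *home* state $z$ and a *lock* $o_0,\dots,o_K$, a standard device for making a state hard to reach [9]. Its length $K$ is chosen at the end. Actors start at $o_0$.

There are also *stages* $j=0,\dots,J$. Stage $j$ has states $x_{j,0},\dots,x_{j,d}$, states $y_{j,1},\dots,y_{j,B}$ and a *ring* $w_{j,1},\dots,w_{j,R}$. Write $x_{-1,d}=o_0$ and $o_{K+1}=z$. The table lists successors and rewards, with $\theta\in[H\epsilon,2H\epsilon]$ chosen below.

| State | Special actions | All other actions |
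|---|---|---|
| $x_{j,d}$ | $1$: $(x_{j,d-1},\,0)$ | $(w_{j,1},\,-1)$ |
| $x_{j,i}$, $1\le i<d$ | $1$: $(x_{j,i-1},\,0)$ | $(z,\,-1)$ |
| $x_{j,0}$ | $b\le B$: $(y_{j,b},\,-\theta)$ | $(z,\,0)$ |
| $y_{j,b}$ | $1$: $(x_{j-1,d},\,0)$ | $(z,\,-1)$ |
| $w_{j,i}$, $i<R$ | none | $(w_{j,i+1},\,0)$ |
| $w_{j,R}$ | $1$: $(x_{j,d},\,-1)$ | $(w_{j,1},\,0)$ |
| $z$ | none | $(w_{J,1},\,0)$ |
| $o_0$ | none | $(o_1,\,0)$ |
| $o_i$, $1\le i\le K$ | $1$: $(o_{i+1},\,-1)$ | $(o_0,\,0)$ |

Within stage $j$ we use these names:

- The *line* consists of $l_i=(x_{j,i},1)$ for $1\le i\le d$, and $l_{d+1}=(w_{j,R},1)$. We write $u_i=Q(l_i)-r(l_i)$.
- The state $x_{j,0}$ is the *hub*.
- *Branch* $b$ consists of the *gate* $(x_{j,0},b)$ and the *cell* $(y_{j,b},1)$.

The MDP is loop-free and strongly connected. Rewards are nonpositive and every state has an action with reward zero, so $Q^*=r$. We obtain $Q_0$ by adding $1$ to $m$ cells of stage $1$ in part (a), and to one such cell in part (b).

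By induction on time, $0\le Q-r\le1$ and $0\le V^Q\le1$, so $|\Delta|\le1$ and $L_i\le1$. Also $Q(l_{d+1})\le\gamma-1<0$, and $V^Q=0$ at home, on the rings and on the lock. Pairs leading to these states always have $Q=r$ and $\Delta=0$. Only line pairs, gates and cells can fire. At $x_{j,i}$ with $i\ge1$, and at $y_{j,b}$, action $1$ is always the unique greedy action.

After any fixed finite sequence of firings, every entry is nonincreasing in $\theta$, and every gate entry is strictly decreasing in $\theta$. There are countably many such sequences, so we can choose $\theta$ so that no gate entry is ever zero. A hub is *open* if some gate entry is positive, and *closed* otherwise. A closed hub has value zero.

#### Episodes

Until the last step of the proof, we study one actor with exploration probability $\xi$, started at home.

An *episode* runs between consecutive visits to home. It visits stages $J,J-1,\dots$ in order, as far as it gets. Its portion in one stage is a *pass*. A pass is *clean* if it uses the ring of its stage. An episode *probes* stage $j$ if the actor explores at that hub and draws a gate. A pass contains a probe with probability at most $B/k$.

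The *route* of an episode is its sequence of moves, including which ones were exploratory, with ring detours deleted. Action probabilities depend on $Q$ only at hubs, and a hub's entries do not change during an episode before it is reached. Hence, given the history at the start of an episode and its route, each of its passes is clean with probability at least $\xi(1-1/k)\ge\chi$.

A pair is *settled* if $|\Delta|<\epsilon$, and a stage is settled if all its pairs are. A stage is *at rest* if its hub is closed and its line is settled. A cell of stage $j$ is *charged* if its entry is at least $a_j$. Stage $j\ge1$ is *armed* if stages $j-1$ and $j$ are at rest and stage $j$ has at least $m$ charged cells. We use four facts.

**(F1)** *In a clean pass, consider the pairs taken from the last use of $l_{d+1}$ onward. For any $\delta\ge\epsilon$, the first of them with $|\Delta|\ge\delta$, if there is one, fires.*

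The ring leaves $L\le(1-\beta)^{R-1}<\epsilon$. Then $L<\delta$ until that pair is taken, so (2) holds.

**(F2)** *If stage $j$ is at rest, its $u_i$ are below $H\epsilon$, and no entry in stages $0,\dots,j$ changes before the next probe of stage $j$. Moreover, a settled cell of stage $j+1$ then has entry below $H\epsilon$, and if its gate is also settled, the gate entry is negative.*

The inequalities follow by induction from the hub value zero, using $\gamma H\epsilon+\epsilon=H\epsilon\le\theta$. A gate of a closed hub can be taken only by a probe. In particular, if stage $j$ is at rest and stage $j+1$ is settled, then stage $j+1$ is at rest.

**(F3)** *While $V^Q(x_{j-1,d})$ is constant and at most $B'\ge1$ branches of stage $j$ are used, that stage has at most $B'\Lambda$ firings.*

A pair with constant target fires at most $\mu$ times, since $(1-\alpha)^\mu<\epsilon$. If its target changes $F$ times, it fires at most $\mu(F+1)$ times. So the cells, the gates and $l_i$ fire fewer than $B'(\mu+1)$, $B'(\mu+1)^2$ and $B'(\mu+1)^{i+2}$ times, respectively. These bounds sum to at most $B'\Lambda$.

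**(F4)** *A gate with negative entry and a charged cell is unsettled.*

By (3), its TD error exceeds $\gamma a_j-\theta\ge2v_j-\theta\ge\epsilon$.

#### Relaxation

**Lemma 2.** *Let $1\le j\le J$, and start an episode with stage $j-1$ at rest. Consider episodes up to and including the first that probes stage $j-1$.*

*(a) The expected number that start with stage $j$ unsettled and take one of its gates is $O(B^2\Lambda)$. The probability that one of these probes stage $j-1$ is $O(B^3\Lambda/k)$.*

*(b) Suppose that at most one gate entry of stage $j$ is positive initially, and stop also after the first episode that probes stage $j$. The expected number of episodes that start with stage $j$ not at rest and visit it is $O(\Lambda)$. The probability that one of these probes stage $j$ or $j-1$ is $O(B\Lambda/k)$.*

*Proof.* (a) Condition on an episode being counted. There are three cases.

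- Some line pair is unsettled. Then a clean pass produces a firing, by (F1).
- The line is settled and the hub is open. By (F2), every greedy branch contains an unsettled pair. The actor takes a greedy gate with conditional probability at least $1-\xi$.
- The line is settled and the hub is closed. Some branch contains an unsettled pair, and the actor takes its gate with conditional probability $1/B$.

After a gate, the cell is taken with probability at least $1-\xi$. By (F1), in every case stage $j$ has a firing with conditional probability at least $\chi(1-\xi)^2/B$. By (F2) and (F3), it has at most $B\Lambda$ firings in total. This gives the expectation bound. Each counted episode probes stage $j-1$ with conditional probability at most $B/k$, which gives the second claim.

(b) At most two branches are used, so there are at most $2\Lambda$ firings. With probability at least $\chi(1-\xi)^{d+1}$, a counted pass is clean and is greedy from $x_{j,d-1}$ onward. Such a pass produces a firing, by (F1) and (F2). Both claims follow as in (a). ∎

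#### Amplification

**Lemma 3.** *There is $p_0>0$, depending only on $\alpha,\gamma,\xi$, such that the following holds for all large $d$ and then all small $\epsilon$.*

*Let $1\le j<J$. Suppose an episode starts with stages $j-1$ and $j$ at rest, stage $j+1$ settled, and cell $b$ of stage $j$ charged. Condition on this episode probing gate $b$ of stage $j$. With probability at least $p_0$, stage $j+1$ is armed at the start of a later episode, before any further probe of stage $j$ and before any probe of stage $j-1$.*

*Proof.* **Step 1: the hub opens.** With probability at least $\chi$, the probing pass is clean. By (F1) and (F4) the gate then fires, and the hub takes a value

$$v\ge-\theta+\alpha\gamma a_j\ge v_j.$$

Call a later pass of stage $j$ *fatal* if it takes a gate. Until the first fatal pass, the hub value remains $v$. A pass that takes $l_i$, with $i\le d$, is fatal with probability at most $q^i$, where

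$$q=1-\xi+\xi B/k\le1-\chi.$$

**Step 2: the error spreads along the line.** We work before the first fatal pass and put $u_0=v$. Then $\Delta(l_i)=\gamma u_{i-1}-u_i$.

Initially all these errors exceed $-\epsilon$. Upward firings preserve this property, so all line firings are upward. By (F2) and (3), initially $u_i<H\epsilon\le\gamma^iv$ for $1\le i\le d+1$. Hence $0\le u_i\le\gamma^iv$ throughout.

Define

$$\bar u_i=\gamma^iv\,\frac{i+2}{2i+2},\qquad \delta_i=\gamma\bar u_{i-1}-\bar u_i=\frac{\gamma^iv}{2i(i+1)}.$$

Then $\bar u_0=v$, and (3) gives $\delta_i\ge\epsilon$ for $1\le i\le d$. An episode is in *phase* $i$ if, at its start, $i$ is the least index in $\{1,\dots,d\}$ with $u_i<\bar u_i$. In that case $\Delta(l_i)\ge\delta_i$.

Call a pass in phase $i$ *useful* if it is clean, takes $l_i$ and is not fatal. By (F1), a useful pass raises $u_i+\dots+u_{d+1}$ by at least $\alpha\delta_i$. This sum is nondecreasing and lies in $[0,H\gamma^iv]$. Phase $i$ therefore contains at most $2i(i+1)H/\alpha$ useful passes.

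A pass that takes $l_i$ is useful with probability at least $\chi(1-q)\ge\chi^2$. So the next useful pass, or the end of the phase, precedes any fatal pass with probability at least

$$\frac{\chi^2}{\chi^2+q^i}\ge\exp\big(-(1-\chi)^i/\chi^2\big).$$

All phases thus end before a fatal pass with probability at least

$$p_1=\exp\Big(-\frac{2H}{\alpha\chi^2}\sum_{i\ge1}i(i+1)(1-\chi)^i\Big)>0,$$

which does not depend on $d$. At that point $V^Q(x_{j,d})=u_d\ge\gamma^dv/2$.

**Step 3: the error is read many times.** For large $d$ and small $\epsilon$, we have $q^d\le2(1-\xi)^d\le1/2$. The next $P$ passes of stage $j$ are therefore all nonfatal with probability at least $(1-q^d)^P\ge e^{-4}$.

Each is preceded, in its episode, by a pass of stage $j+1$ ending with a cell. These preceding passes are clean independently, each with probability at least $\chi$, and independently of fatality. For large $d$, at least $m$ of them are clean with probability at least $1/2$.

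Altogether, Steps 1–3 succeed with probability at least $\chi p_1e^{-4}/2$.

**Step 4: the copies are stored separately.** Let $\sigma$ be the start of the first episode after the probing one at which stage $j$ is at rest. We exclude three events.

1. Before $\sigma$, stage $j$ is probed again or stage $j-1$ is probed. By Lemma 2(b) this has probability $O(B\Lambda/k)$, including a term $B/k$ for the probing episode itself.

2. Event 1 does not occur, but more than $\Lambda^2$ episodes after the probing one and before $\sigma$ take a gate of stage $j+1$. Each such episode visits stage $j$ with probability at least $1-\xi$. By Lemma 2(b) and Markov's inequality, this has probability $O(1/\Lambda)$.

3. Among the first $\Lambda^2$ episodes after the probing one that take a gate of stage $j+1$, two take the same gate. These gates start settled, and a gate's target changes only when its cell fires. Until the first repetition, therefore, none of them fires, their hub stays closed, and the gates taken are uniform. The probability is at most $\Lambda^4/B=1/\Lambda$.

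Suppose Steps 1–3 succeed and none of these events occurs. The hub of stage $j$ is open throughout Step 3, so that step ends before $\sigma$. Up to $\sigma$, stage $j+1$ stays at rest, and each of its gates is settled when taken.

In each of the $m$ clean passes from Step 3, the cell has TD error at least $\gamma^{d+1}v/2-H\epsilon\ge\epsilon$, by (F2) and (3). It fires by (F1), and its entry becomes at least $\alpha\gamma^{d+1}v/2\ge a_{j+1}$. These cells are distinct and are not taken again before $\sigma$. Thus stage $j+1$ is armed at $\sigma$.

The excluded events have total probability $o(1)$, so we may take $p_0=\chi p_1e^{-4}/4$. ∎

#### Iteration

Let $G=\lfloor p_0m/2\rfloor$.

**Lemma 4.** *For all large $d$ and then all small $\epsilon$, the following holds for $1\le j\le J$. If an episode starts with stage $j$ armed, then with probability at least $3/4$ there are at least $G^{J-j}$ events before the first episode that probes stage $j-1$.*

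*Proof.* We use downward induction on $j$. For $j=J$, the stage is unsettled by (F4). By Lemma 2(a), with probability $1-o(1)$ it becomes settled before that episode, which requires an event.

Let $j<J$ and designate $m$ branches with charged cells. A *trial* is an episode in which a designated branch is probed for the first time. All $m$ trials occur almost surely. Before its trial, a designated branch is unused, because its gate entry is negative. By (F4), every episode up to and including the last trial starts with stage $j$ unsettled.

Call the system *ready* if stage $j$ is at rest and stage $j+1$ is settled. By (F2), readiness persists until the next probe of stage $j$. An episode is *faulty* if it probes stage $j-1$, or if it probes stage $j$ without starting ready.

We bound the probability of a fault up to and including the last trial. By Lemma 2(a), a probe of stage $j-1$ in this period has probability $O(B^3\Lambda/k)$. Before such a probe, the expected number of probes of stage $j$ in this period is $O(B^2\Lambda)$.

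Initially, and after each probe of stage $j$ that precedes the first fault, at most one of its gate entries is positive. From such a moment, apply Lemma 2(b) until stage $j$ is at rest, and then Lemma 2(a) to stage $j+1$. The probability that the next probe of stage $j$ precedes both readiness and any probe of stage $j-1$ is $O(B^3\Lambda/k)$. Summing over these moments, the probability of a fault is

$$O(B^5\Lambda^2/k)=o(1).$$

Declare a trial *successful* automatically if it does not start ready, or if an earlier episode probed stage $j-1$. Otherwise, declare it successful if both of the following hold:

- Stage $j+1$ becomes armed as in Lemma 3.
- At least $G^{J-j-1}$ events then occur before the next episode that probes stage $j$.

Condition on the history before a trial and on the gate it probes. This determines the outcomes of all earlier trials. By Lemma 3 and the induction hypothesis, the trial succeeds with conditional probability at least $3p_0/4$. The number of successes therefore dominates a $\operatorname{Binomial}(m,3p_0/4)$ variable. By Chebyshev's inequality, it is at least $G$ with probability at least $1-12/(p_0m)\ge7/8$ for large $d$.

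With probability at least $7/8-o(1)\ge3/4$, there are $G$ successes and none is automatic. Their events lie in disjoint time intervals. Stage $j$ is at rest and unprobed in each interval, so all these events precede the first episode that probes stage $j-1$. Their number is at least $G\cdot G^{J-j-1}$. ∎

#### The exponent

For large $d$ we have $G\ge c(1-\xi)^{-d}$, with $c>0$ independent of $d$. Hence

$$\liminf_{d\to\infty}\frac{\log G}{\log(1/\lambda)}\ge\kappa.$$

Fix $d$ so that this ratio exceeds $\kappa-\eta/2$. Since $J=\log(1/\epsilon)/\log(1/\lambda)-O(1)$, we have $G^{J-2}\ge\epsilon^{-\kappa+\eta}$ for small $\epsilon$.

In part (a), stage $1$ is armed initially. Lemma 4 gives $G^{J-1}$ events with probability at least $3/4$.

In part (b), only the gate and cell of one branch of stage $1$ are unsettled initially, so nothing changes until that branch is probed. By Lemma 2(a), this happens before any probe of stage $0$ with probability $1-o(1)$. Lemmas 3 and 4 then give $G^{J-2}$ events with probability at least $3p_0/4-o(1)$.

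In both cases, the events occur before the first probe of stage $0$.

#### Several actors

Let $S=1+(J+1)(d+1+B+R)$ be the number of states outside the lock. From any of them, some sequence of at most $2S$ exploratory moves ends with a probe of stage $0$. The expected time to such a probe is therefore at most

$$t_0=2S(k/\xi)^{2S},$$

and this time exceeds $t_0^2$ with probability $o(1)$. Set $K=\lceil3\log_2t_0\rceil$. Since $S$, $k$ and $K$ are polylogarithmic in $1/\epsilon$, so is $n$.

Let $\tau_i$ be the first time actor $i$ reaches home. Lock entries never change, so these times are independent. Reaching home requires $K$ consecutive exploratory draws of action $1$. Thus

$$\Pr[\tau_i=t]\le(\xi_i/k)^K\le t_0^{-3},\qquad \mathbb E[\tau_i]\le(K+1)(k/\xi_i)^K.$$

The probability that two arrival times are within $t_0^2$ of each other is $O(N^2/t_0)=o(1)$. If $\xi_{i'}<\xi_i=\xi$, then

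$$\Pr[\tau_{i'}\le\tau_i]\le(K+1)(\xi_{i'}/\xi)^K=o(1).$$

With probability $1-o(1)$, the first actor to arrive therefore has exploration probability $\xi$, and no other actor leaves the lock during the next $t_0^2$ steps. In that period the system coincides with the single-actor process analysed above. Parts (a) and (b) hold with probabilities $3/4-o(1)$ and $3p_0/4-o(1)$, respectively. ∎

### A.3 Proof of Theorem 2

We compare $Q_t$ with an auxiliary process, a common technique in the analysis of Q-learning (see, e.g., [10]). Charging an overestimate to the next greedy action comes from analyses of optimistic Q-learning [5, 7]. Here we apply it to a $p$-th moment.

**A monotone comparison.** Let $e_t=(s_t,a_t)$ be the actor's pair. Start from $W_0\equiv-H$, and at every step update only the entry $e_t$:

$$W_{t+1}(e_t)=(1-\alpha)W_t(e_t)+\alpha(TW_t)(e_t).$$

Since $W_0\le TW_0$, the argument of Proposition 1(b) shows that $W_t$ is nondecreasing and lies in $[-H,H]$.

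Put $X_t=Q_t-W_t$ and $D_t=V^{Q_t}(s_{t+1})-V^{W_t}(s_{t+1})$. As $\rho=0$, a step without an event has $|\Delta_t(e_t)|<\epsilon$. Hence at every step

$$X_{t+1}(e_t)=(1-\alpha)X_t(e_t)+\alpha(\gamma D_t+\zeta_t),\qquad|\zeta_t|\le\epsilon.$$

Since $X_0\ge0$, induction gives $X_t\ge-H\epsilon$. Define $Y_t=(X_t-H\epsilon)_+$ and $Z_t=(D_t-H\epsilon)_+$. Then $Y_t\le2H$ and

$$Y_{t+1}(e_t)\le(1-\alpha)Y_t(e_t)+\alpha\gamma Z_t.\tag{4}$$

**A moment bound.** Set $p=\max\{1,\kappa\}+1/\log(1/\epsilon)$. Since the MDP is loop-free, step $t$ changes no entry at $s_{t+1}$. If $a_{t+1}$ is greedy, then $X_{t+1}(e_{t+1})\ge D_t$. Consequently

$$\mathbb E[Y_{t+1}(e_{t+1})^p]\ge(1-\xi)\,\mathbb E[Z_t^p].\tag{5}$$

Let $\Phi_t=\sum_eY_t(e)^p$. By (4) and convexity,

$$\Phi_{t+1}-\Phi_t\le-\alpha Y_t(e_t)^p+\alpha\gamma^pZ_t^p.$$

Write $\Sigma_\tau=\sum_{t<\tau}\mathbb E[Y_t(e_t)^p]$. Summing over $t<\tau$ and using (5),

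$$\Sigma_\tau\le\frac{n(2H)^p}{\alpha}+\frac{\gamma^p}{1-\xi}\big(\Sigma_\tau+(2H)^p\big).$$

Since $\gamma^\kappa=1-\xi$,

$$\frac{\gamma^p}{1-\xi}\le\gamma^{1/\log(1/\epsilon)}\le1-\frac1{H\log(1/\epsilon)}.$$

It follows that

$$\Sigma_\infty\le(n/\alpha+1)(2H)^pH\log(1/\epsilon).\tag{6}$$

**Counting events.** *Mark* time $t$ if $Y_t(e_t)>\epsilon$, if $Z_t>\epsilon$, or if $\lfloor W(e_t)/\epsilon\rfloor$ changes at that step. The last condition holds at most $n(2H/\epsilon+1)$ times. We have $\epsilon^{-p}=e\,\epsilon^{-\max\{1,\kappa\}}$ and $p\le\max\{1,\kappa\}+1$. By (5), (6) and Markov's inequality, the expected number of marked times is at most

$$C_1\,n\,\epsilon^{-\max\{1,\kappa\}}\log(1/\epsilon),\tag{7}$$

with $C_1$ depending only on $\alpha,\gamma,\xi$.

Consider an interval of unmarked times. Entries not visited in it are constant. For a visited entry $e$, we have $Y(e)\le\epsilon$ just before each visit, and by (4) also just after it. Thus $X(e)$ stays in $[-H\epsilon,(H+1)\epsilon]$, while $W(e)$ varies by less than $\epsilon$.

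Every entry of $Q$ therefore stays in an interval of length $4H\epsilon$. By Lemma 1, the number of events in the unmarked interval is at most

$$5n(8H/\alpha)^{1+\nu}=\frac{40H}{\alpha}\,n\,|\mathcal A|^h.$$

The number of maximal unmarked intervals exceeds the number of marked times by at most one, and each marked time carries at most one event. Combining this with (7) proves the theorem. ∎
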